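# The Computational Threshold for Cumulant Tensor Estimation: Consistency Below $p^{d/2}$ Samples and a Reverse Gap at Constant Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polynomial-time estimation, in tensor spectral norm, of the order-$d$ cumulant tensor of a sub-Gaussian vector in $\mathbb R^p$. Tang, Han and Zhang showed that the sample cumulant is consistent when $n\gg p^{d/2}$. They conjectured that no efficient estimator improves on this threshold or on the rate $p^{d/2}/n$. We disprove both conjectures for every even $d\ge4$. Our estimator is consistent over the whole sub-Gaussian class once $n\gg p^{d/2}(\log\log p/\log p)^2$. In the other direction, for every $d\ge3$ we reduce a detection problem to estimation without evaluating a tensor norm. Under a model-specific low-degree conjecture, the root-mean-square risk of every efficient estimator is then bounded below by a constant when $n\le p^{d/2}/\operatorname{polylog}(p)$. For $d=4$, the new estimator also gives a reverse detection–estimation gap at constant signal strength.

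## 1 Introduction

Higher-order cumulants measure departures from Gaussianity, and their estimation underlies projection pursuit and the method of moments. Suppose that $X_1,\dots,X_n$ are independent draws from a sub-Gaussian law on $\mathbb R^p$ with order-$d$ cumulant tensor $\mathcal K_d$. To control all projections at once, one measures error in the spectral norm
$$\|\mathcal T\|=\sup_{|u_1|=\dots=|u_d|=1}\langle\mathcal T,u_1\otimes\dots\otimes u_d\rangle .$$
Throughout, we write $\eta=p^{d/2}/n$.

Tang, Han and Zhang [1] proved that the minimax rate is $\sqrt{p/n}\wedge1$, and that the sample cumulant has error of order $\eta\vee\sqrt{p/n}$. Their central result is a reverse detection–estimation gap. When $p^{d/2+\varepsilon}\le n\ll p^{d-1}$, signals of size $\sqrt\eta/\operatorname{polylog}(p)$ are hard to detect under a low-degree conjecture, although the estimation error $\eta$ is much smaller.

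Their analysis leaves two questions open.

1. The lower bound concerns detection only. The usual way to turn an estimator into a test evaluates the spectral norm, which is NP-hard. The limits of efficient estimation are therefore left as conjectures. Conjecture 2 of [1] says that no efficient estimator is consistent when $\eta\to\infty$. Conjecture 3 of [1] says that none has expected error $o(\eta)$ when $p^{d/2}\ll n\ll p^{d-1}$.
2. The gap occurs at vanishing signal strength. It does not show that consistent estimation needs fewer samples than detection of a fixed signal.

**Overview of contributions.**

**(i) An efficient estimator below the conjectured threshold.** For even $d\ge4$ we construct a polynomial-time estimator with risk at most
$$C_d\sqrt{1+\eta}\;\frac{\log\log p}{\log p}$$
over all sub-Gaussian laws (Theorem 1). This is unconditional, and it disproves Conjectures 2 and 3 of [1].

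**(ii) A lower bound for estimation.** For every $d\ge3$ we convert any efficient estimator with small constant risk into an efficient test for a non-Gaussian component (Theorem 2). The conversion loses only logarithmic factors. Under a low-degree conjecture, Conjecture 2 of [1] is therefore correct up to logarithmic factors, for consistency in mean square.

**(iii) A reverse gap at constant signal.** Let $d=4$ and $n=p^2/\log^{b'}p$ with $1<b'<2$. Efficient estimation is then consistent. Yet the testing problem of [1] with a fixed signal remains hard for polynomials of degree $\log^bp$, for every $b<b'$ (Corollary 3).

The phase diagram near $n=p^{d/2}$ becomes the following.

1. When $n\le p^{d/2}/\operatorname{polylog}(p)$, the risk of efficient estimators stays above a constant, conditionally.
2. When $p^{d/2}(\log\log p/\log p)^2\ll n\ll p^{d/2}$ and $d$ is even, efficient consistent estimation is possible, although the risk of the sample cumulant diverges.
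3. When $p^{d/2}\le n\ll p^{d/2}\log p/\log\log p$ and $d$ is even, the rate $\eta$ can be improved in polynomial time.

Two limitations should be noted. The estimator is for even orders only. The lower bound is for root-mean-square risk, and it assumes a multivariate analogue of the low-degree conjecture of [1].

Section 2 fixes notation. Section 3 presents the estimator, and Section 4 presents the lower bound and the gap. Sections 5 and 6 treat open problems and moment tensors. Proofs are in Appendix A, and auxiliary lemmas are in Appendix B.

### 1.1 Related Work

**Estimation of moment tensors.** Al-Ghattas, Chen and Sanz-Alonso obtained sharp bounds for sample moment tensors [3], and better estimators for Gaussian data [4]. Oliveira, Rico and Thompson [5] study statistically optimal estimation under heavy tails and contamination. For the full sub-Gaussian class, we know of no earlier efficient estimator that improves on the sample tensor. Our estimator uses the theorem of Diakonikolas, Hopkins, Pensia and Tiegel [6] that sub-Gaussian moment bounds have sum-of-squares certificates.

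**Polynomial approximation.** Approximating a functional by a polynomial of logarithmic degree, and estimating each power without bias, is a classical device [7, 8]. Kong and Valiant [9] estimate traces of matrix powers without bias. Here the function being approximated is the identity, and the purpose is to remove its linear term.

**Detection and estimation.** The paper [2] uses reverse gaps to prove hardness of norm approximation. Hardness of estimation has been derived from hardness of detection in planted models with tractable losses [10, 11]. Our use of resampling to suppress the high-degree part of an arbitrary algorithm is close to that of Nagda and Raghavendra [12]. Applying Markov's inequality to a polynomial in the number of active blocks follows the polynomial method of Nisan and Szegedy [13].

**Computational hardness.** The low-degree framework is described in [14, 15]. Lower bounds for non-Gaussian component analysis appear in [1, 16, 17], and Lemma 1 below is a calculation of this standard type. General forms of the low-degree conjecture are false [18, 19]. We therefore state it for specific models, as [1] does.

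## 2 Preliminaries and Notation

**Notation.** The order $d$ is fixed, and constants $c,C$ depend only on $d$. We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the matrix operator norm, and $\|\cdot\|_F$ for the Frobenius norm. An order-$d$ tensor satisfies $\|\mathcal T\|_F\le p^{(d-1)/2}\|\mathcal T\|$. We let $\|\mathcal T\|_\flat$ be the largest operator norm of a flattening of $\mathcal T$, over all splits of the modes into two nonempty groups. The standard Gaussian law is $\gamma$, and $H_\alpha$ denotes a product of probabilists' Hermite polynomials.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-A})$ for every fixed $A$, uniformly in all parameters. We write $\xi\prec\zeta$ if, for every fixed $\varepsilon>0$, we have $|\xi|\le p^\varepsilon\zeta$ w.o.p. Both notions are preserved by union bounds of polynomial size.

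**Risk.** As in [1], $\mathcal F_p$ is the class of laws on $\mathbb R^p$ with $\mathbb E\exp(\langle v,X\rangle^2/4)\le2$ for all unit vectors $v$. The risk of an estimator based on $n$ observations is
$$\mathfrak R_{p,n}(\widehat{\mathcal K})=\sup_{P\in\mathcal F_p}\big(\mathbb E_P\|\widehat{\mathcal K}-\mathcal K_d(P)\|^2\big)^{1/2}.$$
Algorithms operate on real numbers and may draw Gaussian variables. As usual, semidefinite programming counts as polynomial time.

**Sample moments.** Put $\mathcal M_l=\mathbb EX^{\otimes l}$. The moment–cumulant formula reads $\mathcal K_d=\mathcal M_d+F_d(\mathcal M_1,\dots,\mathcal M_{d-1})$. The map $F_d$ is a fixed linear combination of tensor products, so it is Lipschitz in spectral norm on bounded sets. For $P\in\mathcal F_p$ and $l\le d$, the sample moments satisfy
$$\|\widehat{\mathcal M}_l-\mathcal M_l\|\le C\big(p^{l/2}/n+\sqrt{p/n}\big)\tag{1}$$
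with probability at least $1-e^{-cp}$. See [1, Theorem 11] and [3]; the case $l=1$ is elementary.

## 3 Efficient Estimation Below the Conjectured Threshold

### 3.1 Upper Bound

**Theorem 1 (Polynomial-time estimator).** *Let $d\ge4$ be even. There is a polynomial-time estimator $\widetilde{\mathcal K}$ such that, for all $p\ge16$ and $n\ge1$,*
$$\mathfrak R_{p,n}(\widetilde{\mathcal K})\le C\sqrt{1+\frac{p^{d/2}}n}\;\frac{\log\log p}{\log p}.$$

**Corollary 1.** *Conjectures 2 and 3 of [1] are false for every even $d\ge4$.*

Indeed, the risk tends to zero at $n=\lfloor p^{d/2}/\log p\rfloor$. It is $o(p^{d/2}/n)$ at $n=p^{d/2}\lceil\sqrt{\log_2p}\,\rceil$.

### 3.2 Construction of the Estimator

The error $\eta$ of the sample tensor comes from single observations, since $X_i^{\otimes d}/n$ has spectral norm of order $\eta$. Multiplying independent copies of a flattened and suitably centered sample tensor suppresses these terms. Such products estimate the second and higher powers of the target matrix. We combine those powers to approximate the matrix itself.

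Write $d=2s$ and identify order-$d$ tensors with $p^s\times p^s$ matrices. Thus $M:=\mathcal M_d=\mathbb E\,aa^\top$, where $a=X^{\otimes s}$.

If $p$ is bounded or $\eta>(\log p/\log\log p)^2$, the zero estimator satisfies Theorem 1. If $n>p^s$, we discard observations. We may therefore assume that $p$ is large and
$$1\le\eta\le(\log p/\log\log p)^2 .$$

Replace every observation with $|X_i|>C\sqrt p$ by zero. Let $k$ be the largest odd integer below $\log p/(1000\log\log p)$. Split the data into two parts of size $n_0=\lfloor n/4\rfloor$ and $k$ batches of size $\lfloor n/2k\rfloor$. Denote their order-$d$ sample moments by $\widehat M',\widehat M''$ and $\widehat M_1,\dots,\widehat M_k$.

**Pilot.** Let $M_0$ minimize $\|A\|_F$ over symmetric tensors $A$ subject to
$$A\succeq0,\qquad C|x|^d-\langle A,x^{\otimes d}\rangle\text{ is a sum of squares},\qquad\|A-\widehat M'\|_\flat\le p^{s/2-1/5}.\tag{2}$$
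This is a semidefinite program. If it is infeasible, set $M_0=0$.

**Weights.** Put
$$H=I+M_0+\widehat M''/\eta,\qquad S=H^{-1/2},\qquad\Delta_i=S(\widehat M_i-M_0)S .$$

**Polynomial.** Let $\Lambda=C\eta$ with $C$ large, and let $T_k$ be the Chebyshev polynomial. Let $\vartheta$ be the least positive angle with $T_k(\cos\vartheta)=0$ and $1-\cos\vartheta\ge1/\Lambda$. Set $\varphi(x)=T_k(\cos\vartheta-x/\Lambda)$ and
$$Q(x)=x-\frac{\varphi(x)}{\varphi'(0)}=\sum_{j=2}^kc_jx^j.$$

**Output.** Define
$$\widetilde M=M_0+S^{-1}\Big(\sum_{j=2}^kc_j\,\Delta_1\Delta_2\cdots\Delta_j\Big)S^{-1},\qquad\widetilde{\mathcal K}=\widetilde M+F_d(\widehat{\mathcal M}_1,\dots,\widehat{\mathcal M}_{d-1}).$$
If $\|\widetilde{\mathcal K}\|_F>p^{d/2}$, return zero instead.

## 4 Computational Limits

### 4.1 The Testing Problem

Let $\nu$ be a law on $\mathbb R^R$ and put $N=\lfloor p/R\rfloor$. View the first $RN$ coordinates of an observation as an $R\times N$ matrix. For $u\in\{\pm N^{-1/2}\}^N$, let $P_{u,\nu}$ be the law under which this matrix equals
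$$Zu^\top+G(I-uu^\top).$$
Here $Z\sim\nu$, and $G$ and the remaining coordinates are independent standard Gaussians. With $u$ uniform, we test
$$H_0:\ \mathbb Q=\gamma^{\otimes n}\qquad\text{against}\qquad H_1:\ \mathbb P=\mathbb E_uP_{u,\nu}^{\otimes n}.\tag{3}$$

The testing problem of [1, Section 4.2], with its signal parameter fixed, is the case $R=1$. We call its scalar law $\nu_*$. As shown there, $d\nu_*/d\gamma$ is bounded, the first $d-1$ moments are Gaussian, and the $d$-th cumulant is nonzero.

Our lower bound uses a multivariate law built from a code of length $d$. Put $h=\lceil d/2\rceil$, and let $q\ge d$ be a fixed power of two. Let $\mathcal C_0\subset\mathbb F_q^d$ be a Reed–Solomon code of dimension $\lfloor d/2\rfloor+1$. Both $\mathcal C_0$ and its dual $\mathcal C_0^\perp$ have minimum distance at least $h$ [22].

Index the coordinates of $\mathbb R^q$ by $\mathbb F_q$, and define the orthogonal maps
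$$\mathsf X_te_x=e_{x+t},\qquad\mathsf Z_te_x=(-1)^{\operatorname{Tr}(tx)}e_x,\qquad\mathsf He_x=q^{-1/2}\sum_y(-1)^{\operatorname{Tr}(xy)}e_y .$$
They generate a finite group $\Gamma$, because $\mathsf H^2=I$, $\mathsf H\mathsf X_t\mathsf H=\mathsf Z_t$, and the $\mathsf X$'s and $\mathsf Z$'s commute up to sign. Orthogonality of characters gives the identity behind the MacWilliams relations:
$$\mathsf H^{\otimes d}\mathbf 1_{\mathcal C_0}=\lambda\mathbf 1_{\mathcal C_0^\perp},\qquad\lambda=q^{\lfloor d/2\rfloor+1-d/2}\ge2.\tag{4}$$

Lemma 5 provides a bounded, $\Gamma$-equivariant map $\psi:\mathbb R^q\to\mathbb R^q$ with Gaussian mean zero. Put $\theta_0=\frac15(q\|\psi\|_\infty)^{-d}$, a constant in $(0,1)$ depending only on $d$. For $0\le\theta\le\theta_0$ and $\mathcal C\in\{\mathcal C_0,\mathcal C_0^\perp\}$, define a law on $(\mathbb R^q)^d$ by
$$\frac{d\pi_{\theta,\mathcal C}}{d\gamma}(z_1,\dots,z_d)=1+\theta\sum_{c\in\mathcal C}\prod_{l=1}^d\psi_{c_l}(z_l).\tag{5}$$
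We call the $d$ coordinates $z_{l,0}$ the *root*. The other $d(q-1)$ coordinates form a *block*.

Set
$$K=\lceil d\log_2p\rceil,\qquad m=2K^9,\qquad r=1+m(q-1),\qquad R=dr .$$
For $J\subset[m]$, the law $\nu^J_{\theta,\mathcal C}$ on $(\mathbb R^r)^d$ has one root and $m$ blocks:

- The root is drawn from its marginal under $\pi_{\theta,\mathcal C}$.
- Given the root, the blocks in $J$ are drawn independently from the conditional law of the block under $\pi_{\theta,\mathcal C}$.
- The blocks outside $J$ are independent standard Gaussians.

Let $\mathcal V_p$ be the family of all the laws $\nu^{[m]}_{\theta,\mathcal C}$. By Lemma 6, they are sub-Gaussian and match all Gaussian moments of order less than $d$.

### 4.2 Low-degree Polynomial Framework

Let $L_{\le D}$ be the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ in $L^2(\mathbb Q)$.

**Lemma 1 (Low-degree bounds).** *For $\nu\in\mathcal V_p$,*
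$$\|L_{\le D}\|^2\le1+\sum_{t=d}^D\big(CRD^{3/2}n^{1/d}N^{-1/2}\big)^t .$$
*For $\nu=\nu_*$,*
$$\|L_{\le D}\|^2\le1+\sum_{j=1}^D\big(CD^{d/2-1}/\eta\big)^j .$$

**Conjecture LD($b$) (Model-specific low-degree conjecture).** *Let $p\to\infty$ along any sequence, with $n$ polynomially bounded and with $\nu=\nu_*$ or $\nu\in\mathcal V_p$. If $\|L_{\le D}\|=O(1)$ for $D=\lceil\log^bp\rceil$, then no randomized polynomial-time test $\phi$ satisfies $\mathbb Q(\phi=1)+\mathbb P(\phi=0)\to0$.*

The assumption becomes weaker as $b$ grows. The usual low-degree prediction is that it holds for every $b>1$ [14, 15]. Conjecture 1 of [1] uses degree of order $\log^2p$ and scalar laws.

### 4.3 Computational Estimation Lower Bound

The following reduction is unconditional.

**Theorem 2 (From estimation to detection).** *Let $d\ge3$, and let $\widehat{\mathcal K}$ be a randomized polynomial-time estimator. There is a randomized polynomial-time test $\phi$, using $K^{13}n$ observations, such that for all large $p$ and all $n$ at least one of the following holds.*

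1. $\mathfrak R_{p,n}(\widehat{\mathcal K})\ge\theta_0-C\big(1/\log p+nN^{-d/2}\big)$, *where* $N=\lfloor p/R\rfloor\asymp p/\log^9p$.
2. *For some $\nu\in\mathcal V_p$, the test satisfies $\mathbb Q(\phi=1)+\mathbb P(\phi=0)\le C/\log p$.*

**Corollary 2 (Conditional estimation lower bound).** *Let $d\ge3$, and assume LD($b$) for $\mathcal V_p$ for some $b>1$. If $n\le p^{d/2}/(\log p)^{(20+2b)d}$, then every polynomial-time estimator satisfies*
$$\liminf_{p\to\infty}\mathfrak R_{p,n}(\widehat{\mathcal K})\ge\theta_0 .$$

Here is the idea of the proof. Let $f(\theta)$ be the mean response of the estimator to a hidden rank-one cumulant of size $\theta$. Bounded risk forces $f'(0)\approx0$, and hardness of detection forces $f$ to be close to a polynomial of degree $O(\log p)$. These two facts alone do not give a constant lower bound, because such a polynomial can approximate $\theta$ to within $O(1/\log p)$.

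The blocks supply a further constraint. The response is bounded, and it is nearly a low-degree polynomial in the number of active blocks. Hence activating one block hardly changes it. Identity (4) then gives $f(\lambda\theta)\approx\lambda f(\theta)$, which carries the vanishing slope at zero up to $\theta_0$.

### 4.4 A Reverse Detection–Estimation Gap at Constant Signal

**Corollary 3.** *Let $d=4$, $1<b<b'<2$ and $n=\lfloor p^2/\log^{b'}p\rfloor$. Consider (3) with $\nu=\nu_*$, so that $\|\mathcal K_4(P_{u,\nu})\|$ is a positive constant. Then:*

1. *A polynomial-time estimator has root-mean-square error $O\big((\log p)^{b'/2-1}\log\log p\big)=o(1)$, under the null and under every $P_{u,\nu}$.*
2. *$\|L_{\le D}\|\to1$ for $D=\lceil\log^bp\rceil$. Hence, under LD($b$) for $\nu_*$, no polynomial-time test strongly distinguishes the hypotheses.*

In Corollary 2 of [1], the signal tends to zero polynomially fast. Corollary 3 separates the sample sizes needed for consistent estimation and for detection of a fixed signal. Its conditional conclusion needs the low-degree prediction at some exponent $b<2$.

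## 5 Open Problems

Under LD($b$), Theorem 1 and Corollary 2 place the threshold for efficient mean-square consistency at $p^{d/2}/(\log p)^{\Theta(1)}$ for even $d$. The exponent of the logarithm remains unknown.

For odd $d$, the flattenings are rectangular and our estimator does not apply. Conjectures 2 and 3 of [1] remain open as stated for those orders.

The test in Theorem 2 averages many runs of the estimator, which is why it needs a second moment. It does not rule out an estimator that is consistent in probability but makes very large errors on events of slowly vanishing probability.

## 6 Extensions to Moment Tensors

Both theorems hold with $\mathcal M_d$ in place of $\mathcal K_d$. The proof of Theorem 1 estimates $\mathcal M_d$ first. The proof of Theorem 2 uses only entries with one index in each of the $d$ groups of rows, and for the laws involved these entries of $\mathcal M_d$ and $\mathcal K_d$ coincide.

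## Appendix A. Proofs

### A.1 Proof of Theorem 1

The proof has four ingredients: a Frobenius bound for the pilot, a bound on the weighted spectrum with no logarithmic loss, polynomial approximation, and a bound on products of noise matrices.

We use the matrix Bernstein inequality [21] in the following form. Let $Y_i$ be independent centered matrices of dimensions polynomial in $p$. Suppose $\|Y_i\|_{\rm op}\le\beta$, and that both $\sum\mathbb EY_iY_i^\top$ and $\sum\mathbb EY_i^\top Y_i$ have norm at most $\sigma^2$. Then w.o.p.
$$\Big\|\sum Y_i\Big\|_{\rm op}\le C(\sigma\log p+\beta\log^2p).\tag{6}$$

A net argument gives $\Pr(|X|>C\sqrt p)\le e^{-p}$. The initial truncation therefore keeps the law in $\mathcal F_p$, and it changes the moments and cumulants of order at most $d$ by $O(e^{-p/2})$. From now on we assume $|X|\le C\sqrt p$. All parts and batches have size between $p^s/\log^3p$ and $p^s$.

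Let $\mathcal N_0$ be a $1/(2d)$-net of the unit sphere with at most $e^{Cp}$ points. Put $\mathcal N=\{x_1\otimes\dots\otimes x_s:x_l\in\mathcal N_0\}$. Every order-$d$ tensor satisfies $\|A\|\le2\max_{x,y\in\mathcal N}|x^\top Ay|$.

**Step 1: The pilot.** We show that w.o.p.
$$M_0\succeq0,\qquad\|M_0\|\le C,\qquad\|M-M_0\|_F\le Cp^{s/2-1/20}.\tag{7}$$
Only these three properties of $M_0$ are used later. In particular, it suffices to solve (2) to inverse-polynomial accuracy and take the positive semidefinite part.

We first check that $M$ is feasible. By [6, Theorem 1.6], for every centered $O(1)$-sub-Gaussian $X$ and even $d$, the polynomial $C|x|^d-\mathbb E\langle x,X\rangle^d$ is a sum of squares. Multiplying $X$ by an independent sign centers it without changing $M$, so the theorem applies.

For the last constraint, note that for $1\le l<d$, Lemma 2 gives
$$\big\|\mathbb E\,|X|^{2(d-l)}X^{\otimes l}(X^{\otimes l})^\top\big\|_{\rm op}\le Cp^{d-l}\|\mathcal M_{2l}\|_F\le Cp^{d-1/2}.$$
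Thus (6) applies to each flattening with $\sigma^2\le Cp^{d-1/2}/n_0$ and $\beta\le Cp^s/n_0$. It gives $\|\widehat M'-M\|_\flat\prec p^{s/2-1/4}$, so $M$ is feasible w.o.p.

The constraints imply $0\le\langle M_0,x^{\otimes d}\rangle\le C$ on the sphere. Polarization gives $\|M_0\|\le C$.

Put $\Xi=M-M_0$, so that $\|\Xi\|_\flat\le2p^{s/2-1/5}$. Since $M_0$ is the point of least norm in a convex set containing $M$, we have $\langle\Xi,M_0\rangle\ge0$. Apply (14) with an even $L\asymp p^{2/(5d)}$, and use $1/2-d/4\le-d/8$. This yields
$$\|\Xi\|_F^2\le\langle\Xi,M\rangle\le Cp^{s/2-1/20}\|\Xi\|_F+Cp^{s-1/10},$$
which proves (7).

**Step 2: The weighted spectrum.** Condition on a pilot satisfying (7). We show that w.o.p.
$$M\preceq\Lambda H,\qquad|S^{-1}x|\le C\quad\text{for all }x\in\mathcal N.\tag{8}$$
The second claim follows from $|S^{-1}x|^2=x^\top Hx\le1+\|M_0\|+\|\widehat M''\|/\eta$ and (1).

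For the first claim, put $H_0=I+M_0$ and
$$\Sigma=H_0^{-1/2}MH_0^{-1/2}\preceq I+H_0^{-1/2}\,\Xi\,H_0^{-1/2}.$$
Let $\Pi$ be the spectral projector of $\Sigma$ for the eigenvalues above 2. Then $\operatorname{rank}\Pi\le\|\Xi\|_F^2\le Cp^{s-1/10}$. Define
$$A=\Sigma^{-1/2}\Pi H_0^{-1/2},\qquad B=(I-\Pi)H_0^{-1/2},$$
with the inverse of $\Sigma$ taken on the range of $\Pi$. In the terminology of Lemma 3, $A$ is thin and $B/\sqrt2$ is admissible. Also $AMA^\top=\Pi$ and $BMA^\top=0$.

For the observations in the second part, put $z_i=Aa_i$ and $y_i=Ba_i$. Then $H_0^{-1/2}a_i=\Sigma^{1/2}z_i+y_i$. By Lemma 3, w.o.p.
$$\tfrac12\Pi\preceq n_0^{-1}\sum_iz_iz_i^\top\preceq2\Pi .$$

For $J\subset[n_0]$ let $Y_J=n_0^{-1}\sum_{i\in J}y_iz_i^\top$, and let $Y=Y_{[n_0]}$. By Lemma 3, $\|Y_{J^c}\|_{\rm op}\le C\log^5p$ w.o.p. The rank of $Y_{J^c}$ is at most that of $\Pi$. Hence, given the observations outside $J$, the matrix $Y_{J^c}^\top B/(C\log^5p)$ is thin. A second application of Lemma 3 gives
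$$\|Y_{J^c}^\top Y_J\|_{\rm op}\prec p^{-1/40}.$$

Label the observations by distinct nonzero vectors of $\mathbb F_2^t$, where $2^t\le2n_0$. Let $J$ range over the supports of the $2^t$ linear forms. For each $i\ne j$, exactly a quarter of these sets contain $j$ and not $i$. Therefore
$$Y^\top Y=n_0^{-2}\sum_i|y_i|^2z_iz_i^\top+4\cdot2^{-t}\sum_JY_{J^c}^\top Y_J .$$
Since $|y_i|^2\le Cp^s$, we obtain $\|Y\|_{\rm op}^2\le C\eta$ w.o.p.

Now take any vector $v$ and put $\xi=\Sigma^{1/2}\Pi v$. Then
$$v^\top H_0^{-1/2}\widehat M''H_0^{-1/2}v=\frac1{n_0}\sum_i\big(\langle\xi,z_i\rangle+\langle v,y_i\rangle\big)^2\ge\tfrac12|\xi|^2+2v^\top Y\xi\ge\tfrac14|\xi|^2-C\eta|v|^2 .$$
On the other hand, $v^\top\Sigma v\le|\xi|^2+2|v|^2$. Thus $M\preceq4\widehat M''+C\eta H_0\preceq\Lambda H$, which proves (8).

**Step 3: Approximation.** Condition also on the second part, and put $\Delta=S\Xi S$. By (7) and (8), the spectrum of $\Delta$ lies in $[-1,\Lambda]$, and $\|\Delta\|_F\le Cp^{s/2-1/20}$.

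The zeros of $T_k$ correspond to angles spaced $\pi/k$ apart. One of these angles is $\pi/2$, because $k$ is odd. Hence $\vartheta\le\pi/2$ and $\vartheta\le C\Lambda^{-1/2}+\pi/k$.

For $x\in[-1,\Lambda]$, the point $\cos\vartheta-x/\Lambda$ lies in $[-1,1]$, so $|\varphi(x)|\le1$. Moreover $|\varphi'(0)|=k/(\Lambda\sin\vartheta)$. Since $\sqrt\Lambda\le Ck$, we get
$$\|Q(\Delta)-\Delta\|_{\rm op}\le\sup_{[-1,\Lambda]}|Q(x)-x|\le C\sqrt\Lambda/k.\tag{9}$$
In particular, $Q$ is bounded by a constant on $[-1,1]$. Its Chebyshev expansion then gives $\sum_j|c_j|\le C^k$.

**Step 4: Products of noise matrices.** Put $W_i=\widehat M_i-M$ and $E_i=SW_iS$, so that $\Delta_i=\Delta+E_i$. The matrix $S/\sqrt\Lambda$ is admissible. By Lemma 3, w.o.p. all of $\Delta,E_i,\Delta_i$ have operator norm at most $\ell=\log^8p$. A bar will denote division by $\ell$.

We claim that, uniformly over $2\le j\le k$,
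$$\big\|S^{-1}(\bar\Delta_1\cdots\bar\Delta_j-\bar\Delta^j)S^{-1}\big\|\prec p^{-1/50}.\tag{10}$$
Let $Z=\bar\Delta_2\cdots\bar\Delta_{j-1}$, which is a contraction w.o.p. Then
$$\bar\Delta_1\cdots\bar\Delta_j-\bar\Delta^j=\sum_{i=2}^{j-1}\bar\Delta^{i-1}\bar E_i\bar\Delta_{i+1}\cdots\bar\Delta_{j-1}\bar\Delta\;+\;\bar E_1Z\bar\Delta\;+\;\bar\Delta Z\bar E_j\;+\;\bar E_1Z\bar E_j .$$
Each time we apply a lemma to one batch, we condition on all the other batches. By (8), every vector $z=Sw$ with $|w|\le C$ satisfies $|z|^2+z^\top Mz\le\log^3p$, as Lemma 4 requires.

*Interior terms.* The $i$-th summand equals $(\Lambda/\ell)AW_iB^\top$ with $A$ and $B$ thin, because each side contains a factor $\bar\Delta$. Its operator norm is $\prec p^{-1/40}$ by Lemma 3. The factors $S^{-1}$ cost only a constant, by (8).

*One end.* For $x,y\in\mathcal N$,
$$x^\top S^{-1}\bar E_1Z\bar\Delta S^{-1}y=\ell^{-1}x^\top W_1z_y,\qquad z_y=SZ\bar\Delta S^{-1}y .$$
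For each observation in batch 1, (15) gives
$$\max_y|\langle a_i,z_y\rangle|\le C|\bar\Delta Z^\top Sa_i|\prec p^{s/2-1/40}.$$
Lemma 4 with $\delta=1/50$ now bounds this term. The term $\bar\Delta Z\bar E_j$ is handled in the same way.

*Both ends.* For each observation in batch 1, put $z_i=p^{-s/2}SZ^\top Sa_i$. These polynomially many vectors are independent of batch $j$. By (13), their inner products with the vectors $a$ of batch $j$ are $\prec p^{s/4}$. Lemma 4, applied to batch $j$ with $\delta=1/4$, gives
$$\max_{i}\max_{y\in\mathcal N}|z_i^\top W_jy|\prec p^{-1/4}.$$
Now put $z_y=SZ\bar E_jS^{-1}y$. These vectors are independent of batch 1, and
$$\max_{i,y}|\langle a_i,z_y\rangle|=\ell^{-1}p^{s/2}\max_{i,y}|z_i^\top W_jy|\prec p^{s/2-1/4}.$$
Lemma 4, applied to batch 1 with $\delta=1/50$, bounds $x^\top S^{-1}\bar E_1Z\bar E_jS^{-1}y=\ell^{-1}x^\top W_1z_y$. This proves (10).

**Step 5: Conclusion.** The choice of $k$ gives $\sum_j|c_j|\ell^j\le(\log p)^{9k}\le p^{9/1000}$. Also $M=M_0+S^{-1}\Delta S^{-1}$. By (8), (9) and (10), w.o.p.
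$$\|\widetilde M-M\|\le C\sqrt\Lambda/k+p^{-1/100}\le C\sqrt\eta\,\frac{\log\log p}{\log p}.$$

By (1), the lower-order sample moments have error at most $p^{-1/3}$ w.o.p. The same bound therefore holds for $\|\widetilde{\mathcal K}-\mathcal K_d\|$. On this event $\|\widetilde{\mathcal K}\|_F\le Cp^{(d-1)/2}$, so the output is not replaced by zero. Off this event the error is at most $Cp^{d/2}$, which contributes negligibly to the risk. ∎

### A.2 Proof of Theorem 2

The proof has four ingredients: an exact identity from symmetry, a bound on the response at zero, two statistics whose low-degree parts cancel, and a telescoping argument.

We may assume $\mathfrak R_{p,n}(\widehat{\mathcal K})\le1$, since otherwise the first alternative holds. Cumulants are bounded on $\mathcal F_p$, so
$$\mathbb E_P\|\widehat{\mathcal K}\|^2\le C,\qquad\mathbb E_P\|\widehat{\mathcal K}\|_F^2\le Cp^d\qquad\text{for all }P\in\mathcal F_p.\tag{11}$$
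By Lemma 6, this applies to $P_{u,\nu}$ for every $\nu=\nu^J_{\theta,\mathcal C}$.

**Step 1: Symmetrization.** An observation contains $d$ matrices $X^{(l)}\in\mathbb R^{r\times N}$, which we call its parts. Draw independent Haar matrices $O_l\in O(r)$ and uniform diagonal sign matrices $D_l$. Apply $X^{(l)}\mapsto O_lX^{(l)}D_l$ to all observations, run the estimator, and undo the transformation on its output. This does not increase the risk. We may thus assume that $\widehat{\mathcal K}$ is equivariant in distribution under these maps.

Let $\mathcal B$ be the subtensor of $\widehat{\mathcal K}$ whose $l$-th index lies in part $l$. Let $T\in(\mathbb R^N)^{\otimes d}$ be the restriction of $\mathcal B$ to the root rows. Define $F(\nu)\in(\mathbb R^r)^{\otimes d}$ by
$$F(\nu)_{i_1,\dots,i_d}=\mathbb E_{P_{u,\nu}}\Big\langle\mathcal B,\bigotimes_{l}(e_{i_l}\otimes u)\Big\rangle .$$
By sign equivariance, $F(\nu)$ does not depend on $u$. It is also unchanged if part $l$ uses its own sign vector $u_l$, both in the law and in the contraction. By orthogonal equivariance, transforming $\nu$ by $(O_1,\dots,O_d)$ transforms $F(\nu)$ by $O_1\otimes\dots\otimes O_d$.

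The all-root entry of $F(\nu^J_{\theta,\mathcal C})$ therefore depends on $J$ only through $|J|$. Call this entry $\Phi_{\theta,\mathcal C}(|J|)$. It is bounded by a constant, by (11).

By Lemma 6, $f(\theta):=\Phi_{\theta,\mathcal C}(0)$ does not depend on $\mathcal C$, and the corresponding contraction of the true cumulant equals $\theta$. Hence
$$|f(\theta_0)-\theta_0|\le\mathfrak R_{p,n}(\widehat{\mathcal K}).$$

**Step 2: An exact identity.** Let $\Gamma^d$ act on the root and block 1. Restrict $F(\nu^{\{1\}}_{\theta,\mathcal C})$ to these coordinates, obtaining a tensor in $(\mathbb R^q)^{\otimes d}$.

Since $\psi$ is equivariant, the law (5) is invariant under $(\mathsf Z_{c_1},\dots,\mathsf Z_{c_d})$ for $c\in\mathcal C^\perp$. The restricted tensor therefore vanishes outside $\mathcal C$. The law is also invariant under $(\mathsf X_{c_1},\dots,\mathsf X_{c_d})$ for $c\in\mathcal C$, so the tensor is constant on $\mathcal C$. It thus equals $\Phi_{\theta,\mathcal C}(1)\mathbf 1_{\mathcal C}$.

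By (4), the map $(\mathsf H,\dots,\mathsf H)$ sends $\nu^{\{1\}}_{\theta,\mathcal C_0}$ to $\nu^{\{1\}}_{\lambda\theta,\mathcal C_0^\perp}$. Applying (4) to the restricted tensor as well gives
$$\Phi_{\lambda\theta,\mathcal C_0^\perp}(1)=\lambda\,\Phi_{\theta,\mathcal C_0}(1)\qquad\text{for }0\le\theta\le\theta_0/\lambda.\tag{12}$$

**Step 3: The response at zero.** Let $x_{il}$ be the root row of part $l$ in observation $i$. Let $g$ be the bounded function of Lemma 5. Averaging over independent sign vectors $u_1,\dots,u_d$, we have
$$f(\theta)=\mathbb E_{u_1,\dots,u_d}\,\mathbb E_{\mathbb Q}\Big[\big\langle T,\textstyle\bigotimes_lu_l\big\rangle\displaystyle\prod_{i=1}^n\Big(1+\theta\prod_lg(\langle x_{il},u_l\rangle)\Big)\Big].$$
This is a polynomial in $\theta$, and
$$f'(0)=\sum_{i=1}^n\mathbb E_{\mathbb Q}\big\langle T,\textstyle\bigotimes_lv(x_{il})\big\rangle,\qquad v(x)=\mathbb E_u\big[u\,g(\langle x,u\rangle)\big].$$
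The coordinates of $\sqrt N\,u$ are orthonormal random variables. Bessel's inequality gives $|v(x)|\le\|g\|_\infty N^{-1/2}$ for every $x$. By (11),
$$|f'(0)|\le CnN^{-d/2}.$$

**Step 4: Weights that cancel low degrees.** Put $\tau=K^{-6}$. Let $\rho_*=\lambda^{-I}$, where $I$ is the least integer with $\lambda^{-I}\le K^{-5}$.

Markov's inequality states that a polynomial $P$ of degree at most $K$ satisfies $\sup|P'|\le2K^2\sup|P|/b$ on $[0,b]$. It follows that $\sup|P|$ is at most twice the maximum of $|P|$ on a grid with $K^9=m/2$ equal steps. Apply these facts on $[0,m/2]$ and on $[0,1/2]$. With $j$ ranging over $0,\dots,m/2$, we obtain
$$|P(1)-P(0)|\le4K^{-7}\max_j|P(j)|,$$
$$|P(\rho_*)-P(0)-\rho_*P'(0)|\le16K^4\rho_*^2\max_j|P(j/m)| .$$

By linear programming duality, we can compute weights with $\sum|w_j|\le4K^{-7}$ and $\sum|w_j'|\le16\rho_*/K$ such that, for all these $P$,
$$P(1)-P(0)=\sum_jw_jP(j),\qquad P(\rho_*)-P(0)-\rho_*P'(0)=\sum_jw'_jP(j/m).$$

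**Step 5: Two statistics.** Take a batch of $n$ observations. To *resample* coordinates means to replace them by fresh standard Gaussians.

Choose a uniformly random set of $j$ blocks, and resample the rows of all other blocks in every observation. Let $S_j$ be the conditional expectation of the resulting $T$, given the batch. Put
$$V_1=S_1-S_0-\sum_jw_jS_j .$$

Next resample all blocks, and also resample each whole observation independently with probability $1-\rho$. Let $S'_\rho$ be the conditional expectation of the resulting $T$. Then $S'_\rho=\sum_t\rho^tT^{(t)}$, where $T^{(t)}$ is the order-$t$ part of the Hoeffding decomposition of $S_0$ over the observations, under $\mathbb Q$. Sign equivariance gives $T^{(0)}=0$, so $T^{(1)}=\sum_i\mathbb E_{\mathbb Q}[S_0\mid X_i]$. Put
$$V_2=S'_{\rho_*}-\rho_*T^{(1)}-\sum_jw_j'S'_{j/m}.$$

*Under the null.* Condition on the coordinates outside the blocks. The $m$ blocks, each collected over the whole batch, are independent. Let $\sum_{A\subset[m]}T_A$ be the corresponding Hoeffding decomposition of $T$, averaged over its internal randomness. Then
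$$S_j=\sum_A\frac{j(j-1)\cdots(j-|A|+1)}{m(m-1)\cdots(m-|A|+1)}\,T_A .$$
The multiplier is a polynomial of degree $|A|$ in $j$, and it lies in $[0,2^{-|A|}]$ for integers $0\le j\le m/2$. Thus the terms with $|A|\le K$ cancel in $V_1$, and the remaining terms have coefficients $O(2^{-K})$. The same holds for the terms $T^{(t)}$ in $V_2$. By orthogonality and (11),
$$\mathbb E_{\mathbb Q}\big(\|V_1\|_F^2+\|V_2\|_F^2\big)\le C4^{-K}p^d\le Cp^{-d}.$$

*Under the alternative.* Fix $u$ and $\nu=\nu^{[m]}_{\theta,\mathcal C}$. Keeping the blocks in $J$ produces an i.i.d. sample with hidden law $\nu^J_{\theta,\mathcal C}$. The second resampling scheme produces one with hidden law $\nu^\emptyset_{\rho\theta,\mathcal C}$. Hence $\mu_i=\mathbb E\langle V_i,u^{\otimes d}\rangle$ does not depend on $u$, and
$$\mu_1=\Phi_{\theta,\mathcal C}(1)-f(\theta)+O(K^{-7}),\qquad\mu_2=f(\rho_*\theta)-\rho_*\theta f'(0)+O(\rho_*/K).$$

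Both variables $\langle V_i,u^{\otimes d}\rangle$ have variance at most $C$. For the terms $S_j$ and $S'_\rho$, this follows from Jensen's inequality and (11). The variable $\langle T^{(1)},u^{\otimes d}\rangle$ is a sum of $n$ independent terms that do not depend on the blocks. The root has density at most 2 with respect to $\gamma$, so the variance of this sum is at most
$$2\,\mathbb E_{\mathbb Q}\langle T^{(1)},u^{\otimes d}\rangle^2\le2\,\mathbb E_{\mathbb Q}\langle T,u^{\otimes d}\rangle^2\le C .$$

**Step 6: The test.** Average each of $V_1,V_2$ over $K^{13}$ disjoint batches. Reject if either average has Frobenius norm at least $\tau/2$.

Each batch requires $O(m+n)$ conditional expectations. We approximate each one by the mean of $p^{2d}(m+n)^2$ runs of the estimator. Every run has $\mathbb E\|T\|_F^2\le Cp^d$. This follows from (11), combined with the density bound 2 for the runs that compute $T^{(1)}$. The total Monte Carlo error thus has mean square $O(p^{-d})$ in Frobenius norm.

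The test runs in polynomial time and does not use $\theta$ or $\mathcal C$. Its type I error is $O(p^{-d}/\tau^2)$.

Suppose that $|\mu_1|\ge\tau$ or $|\mu_2|\ge\tau$ for some $\nu\in\mathcal V_p$. We have $\|V\|_F\ge|\langle V,u^{\otimes d}\rangle|$ for every tensor $V$. Chebyshev's inequality therefore bounds the type II error by $C/(K^{13}\tau^2)=C/K$. This is the second alternative of the theorem.

**Step 7: Telescoping.** Otherwise $|\mu_1|,|\mu_2|<\tau$ for every $\nu\in\mathcal V_p$. Then $|\Phi_{\theta,\mathcal C}(1)-f(\theta)|\le2\tau$ for all $\theta$ and both codes. By (12),
$$|f(\lambda\theta)-\lambda f(\theta)|\le4\lambda\tau\qquad\text{for }0\le\theta\le\theta_0/\lambda .$$
Apply this at $\theta=\lambda^{-i-1}\theta_0$, multiply by $\lambda^i$, and sum over $0\le i<I$. We obtain
$$\big|f(\theta_0)-f(\rho_*\theta_0)/\rho_*\big|\le8\tau/\rho_*\le C/K .$$

The bound on $\mu_2$ at $\theta=\theta_0$ gives $|f(\rho_*\theta_0)/\rho_*-\theta_0f'(0)|\le C/K$. By Step 3, $|f(\theta_0)|\le C(1/K+nN^{-d/2})$. Step 1 now gives the first alternative. ∎

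### A.3 Proof of Lemma 1

Put $b_t=\sum_{|\alpha|=t}(\mathbb E_\nu H_\alpha)^2/\alpha!$. Then $b_0=1$, and $b_t=0$ for $0<t<d$. Under $P_{u,\nu}$, the Hermite generating function of the observed matrix is
$$\mathbb E\,e^{\langle\Theta,X\rangle-\|\Theta\|_F^2/2}=\mathbb E_\nu\,e^{\langle\Theta u,Z\rangle-|\Theta u|^2/2}.$$
Hence the degree-$t$ parts of $dP_{u,\nu}/d\gamma$ and $dP_{u',\nu}/d\gamma$ have inner product $b_t\langle u,u'\rangle^t$. Consequently
$$\|L_{\le D}\|^2=\sum_{t_1+\dots+t_n\le D}b_{t_1}\cdots b_{t_n}\,\mathbb E\langle u,u'\rangle^{t_1+\dots+t_n}.$$
Khintchine's inequality gives $\mathbb E|\langle u,u'\rangle|^t\le(Ct/N)^{t/2}$.

Let $\nu\in\mathcal V_p$. The formula $H_\alpha(z)=\mathbb E(z+\mathrm iG)^\alpha$, Hölder's inequality and sub-Gaussianity give $|\mathbb E_\nu H_\alpha|\le(Ct)^{t/2}$ for $|\alpha|=t$. So $b_t\le(CRD)^t$ for $t\le D$. At most $2^tn^{t/d}$ tuples have sum $t$ and all nonzero entries at least $d$. This proves the first bound.

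For $\nu_*$ we have $\sum_tb_t\le C$, because the density is bounded. Since $|\langle u,u'\rangle|\le1$, the tuples with $j$ nonzero entries contribute at most
$$\binom njC^j\,\mathbb E|\langle u,u'\rangle|^{dj}\le\big(Cj^{d/2-1}n/p^{d/2}\big)^j .$$
This proves the second bound. ∎

### A.4 Proof of Corollaries 2 and 3

Under the assumption of Corollary 2, we have $R\asymp\log^9p$ and $nN^{-d/2}\to0$. With $D=\lceil\log^bp\rceil$,
$$(RD^{3/2})^d\,K^{13}n\,N^{-d/2}\le C(\log p)^{(27+3b)d/2+13}/\eta\longrightarrow0 .$$
By Lemma 1, $\|L_{\le D}\|\to1$ for $K^{13}n$ observations, uniformly over $\mathcal V_p$. Suppose the lower limit of the risk were below $\theta_0$. Then the second alternative of Theorem 2 would hold along a subsequence, contradicting LD($b$).

For Corollary 3, the bounded density implies that the null and all the laws $P_{u,\nu_*}$ lie in $\mathcal F_p$ after a fixed rescaling. Theorem 1 gives the first claim. The second follows from Lemma 1, because $D/\eta\to0$. ∎

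## Appendix B. Lemmas

Lemmas 2–4 use the setting of Section A.1. Thus $d=2s\ge4$, the law of $X$ is in $\mathcal F_p$, and $|X|\le C\sqrt p$.

**Lemma 2 (Moment tensors).** *For every $t\ge1$, we have $\|\mathcal M_t\|_F\le(Ctp)^{t/4}$. Every deterministic tensor $A$ of order $l\le d$ satisfies*
$$\langle A,X^{\otimes l}\rangle\prec p^{l/4}\|A\|_F.\tag{13}$$
*If $A$ has order $d$, then for every even $L\ge2$,*
$$|\langle A,M\rangle|\le Cp^{d/4}\big(L^{1/2-d/4}\|A\|_F+L^{d/4}\|A\|_\flat\big).\tag{14}$$

*Proof.* Let $X'$ be an independent copy of $X$. Conditioning on $X'$ gives $\|\mathcal M_t\|_F^2=\mathbb E\langle X,X'\rangle^t\le(Ctp)^{t/2}$.

Let $\operatorname{Sym}$ denote the orthogonal projection onto symmetric tensors. For even $L$,
$$\mathbb E\langle A,X^{\otimes l}\rangle^L=\langle\operatorname{Sym}A^{\otimes L},\mathcal M_{lL}\rangle\le\|\operatorname{Sym}A^{\otimes L}\|_F\,(CLp)^{lL/4}.$$
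Bounding the first factor by $\|A\|_F^L$ and applying Markov's inequality gives (13).

For (14), let $\zeta$ be a standard complex Gaussian vector, and extend the pairing bilinearly. Orthogonality of monomials gives
$$(dL)!\,\|\operatorname{Sym}A^{\otimes L}\|_F^2=\mathbb E|\langle A,\zeta^{\otimes d}\rangle|^{2L}.$$

Write $\zeta=d^{-1/2}\sum_{l\le d}\zeta_l$ with independent standard $\zeta_l$. The vectors $\zeta_l-\zeta/\sqrt d$ are independent of $\zeta$, and their joint law is invariant under multiplication by a phase. Therefore
$$\mathbb E\big[\langle A,\zeta_1\otimes\dots\otimes\zeta_d\rangle\mid\zeta\big]=d^{-d/2}\langle A,\zeta^{\otimes d}\rangle .$$
By Jensen's inequality and a split into real and imaginary parts, it suffices to bound the real decoupled chaos.

Latała's inequality [20] states that, for independent standard Gaussian vectors and $t\ge2$,
$$\|\langle A,G_1\otimes\dots\otimes G_d\rangle\|_{L^t}\le C\sum_\pi t^{|\pi|/2}\|A\|_\pi .$$
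Here $\pi$ ranges over the partitions of $[d]$, and $\|A\|_\pi$ is the spectral norm after merging the modes in each class. The one-class partition gives $\|A\|_F$, and every other partition gives at most $\|A\|_\flat$. Since $(dL)!\ge(dL/e)^{dL}$, we obtain
$$\|\operatorname{Sym}A^{\otimes L}\|_F^{1/L}\le CL^{-d/2}\big(L^{1/2}\|A\|_F+L^{d/2}\|A\|_\flat\big).$$
Together with $|\langle A,M\rangle|^L\le\mathbb E\langle A,X^{\otimes d}\rangle^L$, this proves (14). ∎

If $A$ is a deterministic $p^s\times p^s$ matrix, then $|Aa|^2=\langle A^\top A,X^{\otimes d}\rangle$. So (13) gives
$$|Aa|\prec p^{s/2-1/40}\qquad\text{whenever }\|A\|_{\rm op}\le1\text{ and }\|A\|_F\le Cp^{s/2-1/20}.\tag{15}$$

**Lemma 3 (Operator norm of the noise).** *Call a deterministic matrix $A$* admissible *if $\|A\|_{\rm op}\le1$ and $\|AMA^\top\|_{\rm op}\le1$. Call it* thin *if in addition $\|A\|_F\le Cp^{s/2-1/20}$. Let $p^s/\log^3p\le n'\le p^s$, let $J\subset[n']$, and put $W=\frac1{n'}\sum_{i\in J}(a_ia_i^\top-M)$.*

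1. *If $A,B$ are admissible, then $\|AWB^\top\|_{\rm op}\le C\log^5p$ w.o.p.*
2. *If $A,B$ are thin, then $\|AWB^\top\|_{\rm op}\prec p^{-1/40}$.*

*Proof.* Restrict each $Aa_i(Ba_i)^\top$ to the event that $|Aa_i|^2$ and $|Ba_i|^2$ are at most $U$. By admissibility, (6) applies to the centered sum with $\beta,\sigma^2\le2U/n'$.

For the first claim take $U=Cp^s$, in which case the restriction is vacuous. For the second take $U=p^{s-1/20+\varepsilon}$. By (15), w.o.p. the restriction changes no summand, and it changes the mean by less than any power of $1/p$. ∎

**Lemma 4 (Noise against product vectors).** *Let $W$ be as in Lemma 3 with $J=[n']$. Let $\mathcal Z$ be a deterministic set of at most $e^{Cp}$ vectors satisfying $|z|^2+z^\top Mz\le\log^3p$. Fix $0<\delta<1/2$, and let $\mathcal E$ be the event that $|\langle a_i,z\rangle|\le p^{s/2-\delta}$ for all $i$ and all $z\in\mathcal Z$. Then*
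$$\mathbf 1_{\mathcal E}\max_{x\in\mathcal N,\,z\in\mathcal Z}|x^\top Wz|\prec p^{-\delta}.$$

*Proof.* Put $\alpha_i=\langle a_i,x\rangle=\prod_l\langle X_i,x_l\rangle$ and $\beta_i=\langle a_i,z\rangle$. Define
$$\xi_i=\alpha_i\beta_i\,\mathbf 1\{|\alpha_i|\le\log^sp,\ |\beta_i|\le p^{s/2-\delta}\}.$$
Its variance is at most $\log^{2s+3}p$. Apply the scalar Bernstein inequality and a union bound over the $e^{Cp}$ pairs $(x,z)$. Since $s\ge2$,
$$\max_{x,z}\Big|\frac1{n'}\sum_i(\xi_i-\mathbb E\xi_i)\Big|\prec\sqrt{\frac p{n'}}+\frac{p^{1+s/2-\delta}}{n'}\prec p^{-\delta}.$$

For each fixed pair, the indicator equals one w.o.p. This follows from sub-Gaussianity and (13), because $s/2-\delta>s/4$. As $|\alpha_i\beta_i|$ is polynomially bounded, $|\mathbb E\xi_i-x^\top Mz|$ is smaller than any power of $1/p$.

On $\mathcal E$, it remains to bound the terms with $|\alpha_i|>\log^sp$. For every unit vector $v$ and every set $I$, we have $\mathbb E\exp(\sum_{i\in I}\langle v,X_i\rangle^2/4)\le2^{|I|}$. A union bound shows that w.o.p.
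$$\sum_{i\in I}\langle v,X_i\rangle^2\le Cp\log p\qquad\text{for all }v\in\mathcal N_0\text{ and all }|I|\le p .$$
By the arithmetic–geometric mean inequality, the same bound holds for $\sum_{i\in I}|\alpha_i|^{2/s}$.

Hence fewer than $p$ indices have $|\alpha_i|>\log^sp$. Since $s\ge2$, the sum of $|\alpha_i|$ over these indices is at most $(Cp\log p)^{s/2}$. They contribute at most $(Cp\log p)^{s/2}p^{s/2-\delta}/n'\prec p^{-\delta}$. ∎

The last two lemmas use the setting of Section 4.1 and hold for every $d\ge3$.

**Lemma 5 (An equivariant bounded function).** *Let $G=(G_0,G')$ be standard Gaussian on $\mathbb R^q$. There is a bounded map $\psi:\mathbb R^q\to\mathbb R^q$ with the following properties.*

1. *$\psi(Oz)=O\psi(z)$ for all $O\in\Gamma$.*
2. *$\mathbb E\psi(G)=0$, and the function $g(G_0)=\mathbb E[\psi_0(G)\mid G_0]$ satisfies $\mathbb E[G_0g(G_0)]=1$.*
3. *$\mathbb E[\psi_x(G)\mid G_0]=0$ for $x\ne0$.*
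4. *$\mathbb E[\psi_0(G)H_\alpha(G')\mid G_0]=0$ for $0<|\alpha|<h$.*

*Proof.* The group $\Gamma$ permutes the $2q$ distinct lines spanned by the vectors $e_x$ and $\mathsf He_x$. Let $I_\ell$ be the ideal of polynomials vanishing on such a line $\ell$. Let $\mathfrak m$ be the ideal of the origin. For $\ell\ne\ell'$ we have $I_\ell+I_{\ell'}=\mathfrak m$, so $\mathfrak m^{2h}\subset I_\ell^h+I_{\ell'}^h$. Multiplying over $\ell'$ gives
$$\mathfrak m^{4hq}\subset I_\ell^h+\prod_{\ell'\ne\ell}I_{\ell'}^h .$$

Let $E(x)=\sum_{j<2hq}(x/4)^j/j!$. For a line $\ell$ with unit vector $v$, put
$$\Psi_\ell(t)=E(\langle t,v\rangle^2)\,E(|t|^2-\langle t,v\rangle^2).$$
Then $\Psi_\ell-E(|t|^2)\in\mathfrak m^{4hq}$. We can therefore choose $U_\ell\in\prod_{\ell'\ne\ell}I^h_{\ell'}$ congruent to this difference modulo $I_\ell^h$.

The polynomial $\Psi=E(|t|^2)+\sum_\ell U_\ell$ is congruent to $\Psi_\ell$ modulo $I^h_\ell$ for every $\ell$. Averaging over $\Gamma$ preserves these congruences, so we may take $\Psi$ to be $\Gamma$-invariant. We have $\Psi(0)=1$. Writing $t=(t_0,t')$, we also have, for each fixed $t_0$,
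$$\Psi(t)e^{-|t|^2/4}=E(t_0^2)e^{-t_0^2/4}+O(|t'|^h).\tag{16}$$

If $\psi(z)=P(z)e^{-|z|^2/2}$ with $P$ a polynomial map, then
$$\mathbb E\big[\psi(G)e^{\langle t,G\rangle-|t|^2/2}\big]=2^{-q/2}e^{-|t|^2/4}\,\mathbb EP(t/2+G/\sqrt2).$$
The map sending $P$ to $\mathbb EP(t/2+G/\sqrt2)$ is a bijection on polynomials, and it commutes with orthogonal transformations. Hence there is a bounded equivariant $\psi$ with
$$\mathbb E\big[\psi(G)e^{\langle t,G\rangle-|t|^2/2}\big]=t\,\Psi(t)e^{-|t|^2/4}.$$

Property 2 follows from the value and the first derivative at $t=0$. For properties 3 and 4, set $t'=0$, in the latter case after differentiating in $t'$ and using (16). Each of the stated conditional expectations then integrates to zero against $e^{t_0G_0}$ for every $t_0$. It therefore vanishes. ∎

**Lemma 6 (The hidden laws).** *Let $\nu=\nu^J_{\theta,\mathcal C}$.*

1. *The root has density $1+\theta\prod_lg(z_{l,0})$ with respect to $\gamma$.*
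2. *All moments of $\nu$ of order less than $d$ are Gaussian, and the joint cumulant of the $d$ root coordinates is $\theta$.*
3. *$\nu\in\mathcal F_R$, and $P_{u,\nu}\in\mathcal F_p$ for every $u$.*

*Proof.* The first claim follows from (5) and Lemma 5(3).

We next show that, under $\pi_{\theta,\mathcal C}$, the block $y=(y_1,\dots,y_d)$ satisfies
$$\mathbb E[H_\alpha(y)\mid\text{root}]=0\qquad\text{for }0<|\alpha|<h.\tag{17}$$
Up to division by the root density, the left side equals
$$\theta\sum_{c\in\mathcal C}\prod_l\mathbb E_\gamma\big[\psi_{c_l}(z_l)H_{\alpha_l}(y_l)\mid z_{l,0}\big].$$
The term $c=0$ vanishes by Lemma 5(4). A nonzero codeword has at least $h>|\alpha|$ nonzero entries, so some $l$ has $c_l\ne0$ and $\alpha_l=0$. That factor vanishes by Lemma 5(3). This proves (17).

Consider a nonconstant Hermite product of degree less than $d$. Its mean under $\nu$ vanishes if it involves a block outside $J$. By (17) and conditional independence, the mean also vanishes if some block appears with degree between 1 and $h-1$.

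Otherwise the product involves at most one block, because $2h\ge d$. Its mean can then be computed under $\pi_{\theta,\mathcal C}$. It omits one of the $d$ vectors $z_l$ entirely, so the mean vanishes because $\mathbb E\psi(G)=0$.

Thus the moments of order less than $d$ are Gaussian. The joint cumulant of the root coordinates is therefore $\mathbb E\prod_lz_{l,0}=\theta$.

For the last claim, consider a centered law with density $1+\chi$ with respect to $\gamma$, where $|\chi|\le1/2$. Since $\mathbb E\chi(G)=0$ and $\mathbb E[G\chi(G)]=0$, its moment generating function is
$$e^{|t|^2/2}+\mathbb E\big[\chi(G)\big(e^{\langle t,G\rangle}-1-\langle t,G\rangle\big)\big]\le1+\tfrac32\big(e^{|t|^2/2}-1\big)\le e^{3|t|^2/4}.$$

The density (5) lies in $[4/5,6/5]$. So the root density and the conditional block densities lie in $[2/3,3/2]$. The root is centered, and the blocks are conditionally centered by (17), since $h\ge2$. Conditioning on the root therefore gives $\mathbb E_\nu e^{\langle t,Z\rangle}\le e^{3|t|^2/4}$.

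The same bound holds for $P_{u,\nu}$, which is an orthogonal image of $\nu\otimes\gamma$. For any unit projection $\xi$ of either law, and an independent standard Gaussian $G_0$,
$$\mathbb E\,e^{\xi^2/4}=\mathbb E\,e^{\xi G_0/\sqrt2}\le\mathbb E\,e^{3G_0^2/8}=2 .\qquad∎$$
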